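# Convex state-action control barrier functions: Closed-loop universality and its price in robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-action control barrier function (SACBF) that is convex in the input makes safety filtering a convex problem, but it cannot approximate a non-convex set of safe inputs. We show that this loss can be undone in closed loop. Consider a Lipschitz discrete-time system with $n$ states and $m$ inputs that is nowhere locally constant in the input, and a Lipschitz barrier function with a compact safe set and margin $\lambda$. For every small $\varepsilon$ and sufficiently small disturbances, one filter built from $n+1$ convex quadratic constraints with continuous coefficients certifies the whole safe set. Every policy with margin $\lambda$ can be executed through it up to error $\varepsilon$, provided that the policy is adapted to the filter and its first input is exempt. The number $n+1$ is optimal in the worst case. One constraint suffices if a continuous backup policy exists and the safe input sets are connected. For systems that are uniformly locally injective in the input, we also bound the tolerable disturbance from above and below. With a fixed number of constraints and $\varepsilon$ proportional to $\lambda$, disturbances of size $\delta$ require a worst-case margin of order $\delta^{1/2}$ for Lipschitz data and $\delta^{2/3}$ for data with Lipschitz gradients. Both orders are attained up to logarithms.

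## I. Introduction

A safety filter restricts the inputs available to a learning-based controller so that the state stays in a safe set. In discrete time, the restriction imposed by a control barrier function (CBF) is usually non-convex [3]. He, Shi, van den Boom, and De Schutter [1] replace it by a learned SACBF that is a convex quadratic function of the input. They point out that such a function need not exist, that the quadratic form gives up universal approximation, and that it tends to require more constraint tightening. They leave the reduction of the resulting performance loss to future work.

Convex filters have also been built from learned hyperplanes [4] and for particular non-convex safe sets [5]. The effect of filtering on reinforcement learning is studied in [6], [7], where optimality is measured within the set of inputs that the filter admits, or is obtained from a filter that admits all safe inputs. Converse theorems are available for CBFs [8] and, given an expert policy, for SACBFs without a convexity requirement [2]. Topological obstructions to continuous safe feedback in continuous time appear in [9], [10]. To our knowledge, it has remained open how much closed-loop behavior a task-independent convex filter must give up.

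This paper makes three contributions. Throughout, the system and the CBF are Lipschitz, the safe set is compact, and the CBF has a positive margin.

**(i) Closed-loop universality.** If the dynamics are nowhere locally constant in the input, a single filter with $n+1$ convex quadratic pieces approximately reproduces all policies that respect the margin, under small disturbances (Theorem 1). The number of pieces depends neither on the accuracy nor on the shape of the safe set. Policies have to be adapted to the filter, and the first input is exempt.

**(ii) The number of convex programs.** With continuous coefficients, $n$ pieces can fail even for a linear system with one input. For the one-piece form of [1], we give two topological conditions that are sufficient and, up to changes of margin, necessary at successor states (Theorems 1 and 2).

**(iii) The price of convexity.** Suppose that the dynamics are uniformly locally injective in the input, and that $M$ convex sets are needed to cover the safe inputs. Then $N$ pieces, accuracy $\varepsilon$, and disturbance size $\delta$ are governed by the relation $N(\varepsilon/\delta)^m\approx M$, up to constants, a logarithm, and changes of margin in $M$ (Theorem 3). This gives the optimal worst-case exponents for constraint tightening (Corollary 2).

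The mechanism is that a policy can perturb its present input so as to select the constraint it will meet at the next state. Signaling through the plant goes back to Witsenhausen [11], and recovering lost input directions by state feedback is the idea of Heymann's lemma [12]. Our counting bound resembles data-rate theorems [13]. We also use random coding [14], colored covers [15], the method of counting continuous local rules [16], and inner convex approximations [17].

## II. Preliminaries and problem formulation

### A. Preliminaries

Consider
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in U,\quad \|w_t\|\le\delta, \tag{1}$$
where $U\subset\mathbb R^m$ is compact and convex with non-empty interior. The term $w_t$ is a disturbance or a model error. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $U(v,r):=U\cap(v+r\mathbb B)$. An $r$-net of a set is a finite subset within distance $r$ of each of its points.

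For a function $B:\mathbb R^n\to\mathbb R$ and $\alpha\in\mathbb R$, put
$$\mathcal S:=\{x\mid B(x)\le0\},\qquad \phi(x,u):=B(f(x,u)),\qquad G_\alpha(x):=\{u\in U\mid\phi(x,u)\le-\alpha\}.$$

**Assumption 1.** The function $B$ is 1-Lipschitz, and $\mathcal S$ is a non-empty compact subset of the state constraint set. There are $L\ge1$ and $\lambda\in(0,1]$ such that $G_\lambda(x)\ne\emptyset$ for all $x\in\mathcal S$ and
$$\|f(x,u)-f(x',u')\|\le L(\|x-x'\|+\|u-u'\|)\quad\text{on }\mathcal S\times U.$$

Thus $B$ is a $\lambda$-contractive-set CBF in the sense of [1], scaled to have Lipschitz constant one. Assumption 1 is in force throughout. The next two assumptions are used only where stated.

**Assumption 2.** For no $x\in\mathcal S$ is $f(x,\cdot)$ constant on a non-empty open subset of $U$.

**Assumption 3.** There is $\mu\in(0,1]$ such that $\|f(x,u)-f(x,v)\|\ge\mu\|u-v\|$ for all $x\in\mathcal S$ and $u,v\in U$ with $\|u-v\|\le\mu$.

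We say that $\phi$ has *smoothness* $s\in[1,2]$ if for every $(x,b)\in\mathcal S\times U$ there is a vector $p(x,b)$ with
$$|\phi(x,u)-\phi(x,b)-p(x,b)^T(u-b)|\le L\|u-b\|^s,\qquad u\in U. \tag{2}$$
This always holds for $s=1$, with $p=0$. It holds for $s=2$ if $\nabla_u\phi$ is $L$-Lipschitz in $u$.

### B. Convex safety filters

**Definition 1.** A *filter* assigns a set $\Gamma(x)\subseteq U$ to every $x\in\mathcal S$. It is *$\delta$-safe* if $\Gamma(x)\ne\emptyset$ and $f(x,u)+\delta\mathbb B\subseteq\mathcal S$ for all $x\in\mathcal S$ and $u\in\Gamma(x)$. An *$N$-piece convex filter* has the form
$$\Gamma(x)=\{u\in U\mid \min_{1\le i\le N}Q_i(x,u)\le0\},$$
where every $Q_i(x,\cdot)$ is convex and continuous. The filter is *continuous* if the $Q_i$ are continuous on $\mathcal S\times U$. It is *quadratic* if
$$Q_i(x,u)=q_{1,i}(x)+q_{2,i}(x)^Tu+u^TQ_{3,i}(x)u,\qquad Q_{3,i}(x)\succeq0. \tag{3}$$

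Projecting a proposed input onto $\Gamma(x)$ takes $N$ independent convex programs. If the filter is continuous and $\delta$-safe, then $\min_iQ_i$ is an SACBF with safe set $\mathcal S$. The parameterization of [1] is (3) with $N=1$.

### C. Limitations of convex filters

A policy is a sequence of maps $\pi_t:\mathcal S\to U$. It is *$\lambda$-safe* if $\pi_t(x)\in G_\lambda(x)$ for all $t$ and $x$. The exact, non-convex filter $G_\lambda$ admits all such policies and tolerates $\delta=\lambda$. A union of a few convex sets generally omits much of $G_\lambda(x)$. This raises two problems.

*Problem P1: lost behavior.* Can one convex filter with few pieces retain the closed-loop behavior of all $\lambda$-safe policies?

*Problem P2: lost robustness.* If so, how large a disturbance can it tolerate?

## III. Universal convex filters

Fix an accuracy $0<\varepsilon\le\lambda/(4L^2)$.

**Definition 2.** A $\delta$-safe filter $\Gamma$ is *$(\varepsilon,\delta)$-universal* if for every $\lambda$-safe policy $\pi$ there is a policy $\tilde\pi$ with the following properties.

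(i) $\tilde\pi_t(x)\in\Gamma(x)$ for all $t\ge1$ and $x\in\mathcal S$.

(ii) Every trajectory of (1) with $x_0\in\mathcal S$ and $u_t=\tilde\pi_t(x_t)$ stays in $\mathcal S$, and there are $\bar x_t\in\mathcal S$ with $\bar x_0=x_0$ and
$$\|x_t-\bar x_t\|\le\varepsilon,\qquad\|u_t-\pi_t(\bar x_t)\|\le\varepsilon,\qquad t\ge0. \tag{4}$$

So the filter is fixed before the task is known, and after time zero it never alters the inputs of $\tilde\pi$. The closed loop behaves forever like $\pi$ with measurement and actuation errors of size $\varepsilon$. Section V-A explains why the first input has to be exempt.

We consider four situations.

- **(C1)** $N\ge n+1$.
- **(C2)** There are $g<N$ continuous maps $\kappa_1,\dots,\kappa_g:\mathcal S\to U$ such that, at every $x\in\mathcal S$, some $\kappa_i(x)$ lies in $G_{\lambda/2}(x)$.
- **(C3)** $N\ge1$, every $G_{\lambda/2}(x)$ is connected, and a continuous map $\kappa$ satisfies $\kappa(x)\in G_{\lambda/2}(x)$ on $\mathcal S$.
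- **(C4)** $N\ge1$, and the pieces may be discontinuous in $x$.

**Theorem 1 (Universality).** Let Assumptions 1 and 2 and one of (C1)–(C4) hold. For every sufficiently small $\delta>0$, there is an $(\varepsilon,\delta)$-universal $N$-piece quadratic filter.

Under (C1), (C2), or (C3), the filter is continuous, and there is $\Delta>0$ such that it remains $(\varepsilon,\delta)$-universal when each $Q_i$ is replaced by any function within uniform distance $\Delta$ of it.

The proof is in Appendix B. By the last statement, the coefficients in (3) can be neural networks. By (C2), one continuous backup policy reduces the number of programs to two. Condition (C3) gives universality for exactly the parameterization of [1].

One filter therefore serves all tasks. Let $J$ be a real-valued cost on state-input sequences that is 1-Lipschitz for the distance $\sup_t\max\{\|x_t-x_t'\|,\|u_t-u_t'\|\}$. After scaling, this includes finite-horizon, discounted, average, and peak costs with Lipschitz stage costs. Let $J_\delta(\pi,x_0)$ be the worst-case cost of $\pi$ under disturbances of size $\delta$.

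**Corollary 1 (Performance).** Let $\Gamma$ be $(\varepsilon,\delta)$-universal with $\delta\le\varepsilon$. For every $\lambda$-safe $\pi$, every such $J$, and every $x_0\in\mathcal S$,
$$J_\delta(\tilde\pi,x_0)\le J_{4L\varepsilon}(\pi,x_0)+\varepsilon .$$

*Proof.* By (4), $\|\bar x_{t+1}-f(\bar x_t,\pi_t(\bar x_t))\|\le\varepsilon+\delta+2L\varepsilon\le4L\varepsilon$. So every trajectory of $\tilde\pi$ is within $\varepsilon$ of a trajectory of $\pi$ with disturbances of size $4L\varepsilon$. All trajectories of the latter kind stay in $\mathcal S$, because $4L\varepsilon\le\lambda$. $\square$

The constructions rest on a one-step criterion. Put $\rho:=\mu\varepsilon/(25L)$, with $\mu:=1$ when Assumption 3 is not imposed. Then
$$2L\rho\le\varepsilon,\qquad L^2\rho\le\lambda/100. \tag{5}$$
Say that $v\in U$ is *offered* at $x$ if $U(v,\rho)\subseteq\Gamma(x)$.

**Lemma 1.** Let $\delta\le\rho$. A filter is $(\varepsilon,\delta)$-universal if the following hold at every $x\in\mathcal S$.

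(a) $\Gamma(x)\subseteq G_{\lambda/4}(x)$.

(b) Some input is offered at $x$.

(c) For all $v\in G_{\lambda/4}(x)$ and $v^+\in G_\lambda(f(x,v))$, there is $u\in U(v,\rho)$ such that $v^+$ is offered at every point of $f(x,u)+\delta\mathbb B$.

The proof is in Appendix A.

## IV. The number of convex programs

The next theorem, proved in Appendix C, shows that (C1)–(C3) cannot be weakened substantially.

**Theorem 2 (Topological obstructions).**

(i) For every $n$, there are a stable linear system with one input and a CBF satisfying Assumptions 1–3 for which no continuous convex filter with at most $n$ pieces is even $0$-safe.

(ii) Suppose that a continuous $N$-piece convex filter is $\delta$-safe for some $\delta>0$. Then there are continuous maps $\kappa_1,\dots,\kappa_N:\mathcal S\to U$ such that, at every $x\in\mathcal S$, some $f(x,\kappa_i(x))$ lies in the interior of $\mathcal S$.

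(iii) Suppose that for arbitrarily small $\varepsilon$ there is a continuous one-piece convex filter that is $(\varepsilon,\delta)$-universal for some $\delta>0$. Let $y=f(x,v)$ with $x\in\mathcal S$ and $v\in G_\lambda(x)$. Then $G_{2\lambda}(y)$ lies in one connected component of $G_0(y)$.

Under Assumption 2 and up to the choice of margin, (ii) and (C2) show that universality costs at most one more convex program than safety alone.

## V. The price of convexity

### A. Performance analysis

**Definition 3.** For $\alpha>\beta$, the *convex covering number* $M(x;\alpha,\beta)$ is the least number of convex subsets of $G_\beta(x)$ that cover $G_\alpha(x)$.

Covering by small balls shows that this number is bounded on $\mathcal S$. It measures the cost of imitating the exact filter state by state. Indeed, suppose that a safe $N$-piece filter has $\Gamma(x)$ within $\varepsilon$ of every point of $G_\lambda(x)$. Enlarging the pieces by $\varepsilon$ within $U$ gives
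$$N\ge M(x;\lambda,-\lambda). \tag{6}$$
This bound applies if policies cannot be adapted, or if the first input is not exempt. For universal filters, the plant supplies an additional factor of order $(\varepsilon/\delta)^m$.

**Theorem 3 (Computation, accuracy, and robustness).**

(i) Let Assumptions 1 and 3 and one of (C1)–(C4) hold, and put $M:=\max_{x\in\mathcal S}M(x;3\lambda/4,\lambda/2)$. An $(\varepsilon,\delta)$-universal $N$-piece convex filter exists whenever $0<\delta\le1/3$ and
$$\delta\,\big(\ln(1/\delta)\big)^{1/m}\le c\,\varepsilon\min\{1,(N/M)^{1/m}\}. \tag{7}$$
Here $c>0$ depends only on $n,m,L,\mu,U$, and an upper bound on the diameter of $\mathcal S$. The filter is continuous under (C1), (C2), or (C3).

(ii) If in addition $\phi$ has smoothness $s$, then (i) holds with a quadratic filter and $M:=\lambda^{-m/s}$.

(iii) Conversely, let only Assumption 1 hold. Let $\Gamma$ be any $(\varepsilon,\delta)$-universal filter, with $\delta>0$, whose values are unions of at most $N$ convex sets. For every $y=f(x,v)$ with $x\in\mathcal S$ and $v\in G_\lambda(x)$,
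$$N\,(1+2L\varepsilon/\delta)^m\ge M(y;2\lambda,-\lambda). \tag{8}$$

Parts (i) and (ii) are proved in Appendix B. Part (iii) and the following corollary are proved in Appendix D.

**Corollary 2 (Optimal exponents).** Let $n\ge m$, $s\in[1,2]$, $\lambda\in(0,1]$, and $N\le(48\lambda^{1/s})^{-m}$. There is a problem of smoothness $s$ that satisfies Assumptions 1–3 with $L=2$, $\mu=1$, $U=[-1,1]^m$, and $\mathcal S\subseteq(\sqrt m+8)\mathbb B$, and for which every $(\varepsilon,\delta)$-universal $N$-piece convex filter obeys
$$\delta\le192\,\varepsilon\,\lambda^{1/s}N^{1/m}. \tag{9}$$

This matches Theorem 3(ii) up to a constant and the logarithm. Take $\varepsilon$ proportional to $\lambda$. In the stated range of $N$, and with one of (C1)–(C4) in force, the worst-case margin needed for universality is, up to logarithms,
$$\lambda\asymp\big(\delta N^{-1/m}\big)^{s/(s+1)}.$$
For fixed $N$ this is $\delta^{1/2}$ when $s=1$ and $\delta^{2/3}$ when $s=2$. The exact filter needs only $\lambda=\delta$.

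### B. Discussion

The loss of robustness also occurs in ordinary obstacle avoidance. Take $f(x,u)=x+u$, $U=[-6,6]^m$, $m\ge2$, $B(x)=\max\{1-\|x\|,\|x\|-3\}$, and $\lambda\le1/2$. If two points of norm $1+2\lambda$ are more than $6\sqrt\lambda$ apart, their midpoint has norm less than $1-\lambda$. Hence $M(y;2\lambda,-\lambda)$ is at least of order $\lambda^{-(m-1)/2}$. For fixed $N$ and $\lambda\to0$, (8) forces $\delta=O(\lambda^{(3m-1)/(2m)})$.

The results describe what a filter can represent. The general construction has coefficients that vary on the scale $\delta$, and their description can be exponentially large in $n$. The adapted policy uses the model and may be discontinuous. We do not prove that a particular learning algorithm finds it. The lower bounds concern filters whose constraints depend only on the current state, as in [1].

## VI. Case study

For a constant input matrix, the construction has a closed form and the logarithm disappears. Let $f(x,u)=f_0(x)+Fu$, and let $H$ satisfy $HF=I$. Suppose that $N\ge2$, that a continuous backup $\kappa(x)\in G_{\lambda/2}(x)$ exists, and that (2) holds with a continuous $p$.

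Put $r:=(\lambda/(24L))^{1/s}$ and define
$$q_{x,b}(u):=\phi(x,b)+p(x,b)^T(u-b)+Lr^{s-2}\|u-b\|^2+Lr^s+\lambda/2. \tag{10}$$
Since $t^s\le r^s+r^{s-2}t^2$ for $t\ge0$, (2) gives $q_{x,b}\ge\phi(x,\cdot)+\lambda/2$ on $U$ and $q_{x,b}\le\phi(x,\cdot)+5\lambda/8$ on $U(b,r)$. Also $4\rho\le\lambda/(24L)\le r$. With (5), we obtain
$$q_{x,b}(u)\le0,\ u\in U\ \Longrightarrow\ u\in G_{\lambda/2}(x), \tag{11}$$
$$a\in G_{3\lambda/4}(x),\ \|a-b\|\le r/2\ \Longrightarrow\ q_{x,b}\le0\text{ on }U(a,2\rho). \tag{12}$$
These two facts use only Assumption 1 and (2), so they hold for general $f$.

Cover $U$ by $N-1$ cubes $c_i+[-\ell,\ell]^m$ with $\ell=O(N^{-1/m})$. By convexity, there is $c_U>0$, depending only on $U$, such that every $U(v,t)$ with $v\in U$ and $t\le1$ contains an axis-parallel cube of side $c_Ut$. Set $\omega:=2\pi/(c_U\rho)$ and
$$b_i(x):=\operatorname{proj}_U\big(c_i+\ell\sin(\omega Hx)\big),$$
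where the sine acts componentwise. Define
$$Q_i(x,u):=q_{x,b_i(x)}(u)\quad(i<N),\qquad Q_N(x,u):=\|u-\kappa(x)\|^2-\rho^2.$$

Conditions (a) and (b) of Lemma 1 follow from (5) and (11). For (c), choose a cube $i$ containing $v^+$. Since $Hf(x,u)=Hf_0(x)+u$, the argument of the sine runs through a full period in each coordinate as $u$ ranges over $U(v,\rho)$. So some $u\in U(v,\rho)$ gives $b_i(f(x,u))=v^+$.

Let $\delta\le\rho$ and $y\in f(x,u)+\delta\mathbb B$. Then $v^+\in G_{3\lambda/4}(y)$ by (5), and $\|b_i(y)-v^+\|\le\ell\omega\|H\|\delta$. By (12), the filter is $(\varepsilon,\delta)$-universal whenever
$$\delta\le\min\Big\{\rho,\ \frac{r}{2\ell\omega\|H\|}\Big\}.$$
The right-hand side is at least of order $\varepsilon\min\{1,\lambda^{1/s}N^{1/m}\}$. The example behind Corollary 2 belongs to this class, so (9) has exactly the right order for it when $N\ge2$.

The pendulum in [1] has $F=[0\ \ 0.05]^T$ and $U=[-4,4]$. Given a CBF satisfying Assumption 1 and a continuous backup, the two-piece filter uses $b_1(x)=4\sin(20\omega x_2)$. Adapting a policy then takes one model prediction and one inverse sine per step.

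## VII. Conclusions and future work

For Lipschitz systems that are nowhere locally constant in the input, $n+1$ convex quadratic constraints approximately retain all closed-loop behaviors allowed by a contractive-set CBF. This requires small disturbances, an adapted policy, and an exempt first input. The remaining cost of convexity is a loss of robustness, whose worst-case exponents we have determined under uniform local injectivity.

It remains open whether the logarithm in (7) is needed for general nonlinear systems, and how many samples are needed to learn a universal filter together with an adapted policy.

## Appendix

### A. Proof of Lemma 1

Conditions (a) and (b) give $\delta$-safety, because $B$ is 1-Lipschitz and $\delta\le\lambda/4$. Every successor in (c) is within $L\rho+\delta\le2L\rho$ of $f(x,v)$. By (5), it lies in $\mathcal S$ and within $\varepsilon$ of $f(x,v)$.

Let $\pi$ be $\lambda$-safe. For $t\ge1$, let $T_t$ be the set of $x\in\mathcal S$ at which $\pi_t(\bar x)$ is offered for some $\bar x\in\mathcal S$ with $\|x-\bar x\|\le\varepsilon$. Let $v_t(x)$ be such an input if $x\in T_t$, and any offered input otherwise. Put $v_0:=\pi_0$. In all cases $v_t(x)\in G_{\lambda/4}(x)$.

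Define $\tilde\pi_t(x)$ as the input supplied by (c) for $v=v_t(x)$ and $v^+=\pi_{t+1}(f(x,v))$. For $t\ge1$ it belongs to $\Gamma(x)$, since $v_t(x)$ is offered. For every $t\ge0$, all successors lie in $T_{t+1}$, with $\bar x=f(x,v)$. As $\|\tilde\pi_t(x)-v_t(x)\|\le\rho\le\varepsilon$, this proves (4). $\square$

If $\pi$ is time-invariant, the same map $\tilde\pi_t$ can be used for all $t\ge1$. If it is also used at $t=0$, every input passes the filter and the inequalities (4) hold for $t\ge1$.

### B. Proof of Theorem 1 and Theorem 3(i), (ii)

Put $d:=12(n+1)\sqrt n\,\delta$. We may assume $d\le\rho$. This holds for small $\delta$, and it follows from (7) if $c$ is small. If $N\ge n+1$, we use the construction for (C1) and put $N':=N-n$. Otherwise we put $N':=1$. In both cases $N'\ge N/(n+1)$.

*Step 1: dictionaries.* For each $z\in\mathcal S$ we choose a list of $M_0$ convex functions on $U$, with repetitions allowed, such that:

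- (D1) If $q$ is in the list and $q(u)\le0$, then $u\in G_{3\lambda/8}(z)$.
- (D2) For every $a\in G_{3\lambda/4}(z)$, some $q$ in the list is non-positive on $U(a,2\rho)$.
- (D3) Every $q$ in the list is non-positive on $U(a,2\rho)$ for some $a\in G_{3\lambda/4}(z)$.

For Theorem 3(i), take $q=\operatorname{dist}(\cdot,C)-2\rho$, where $C$ runs through an optimal cover from Definition 3. Then $M_0=M$, and (D1) follows from (5).

For the quadratic statements, take the functions $q_{z,b}$ of (10), with $b$ in an $r/2$-net of $U$. For Theorem 1 use $s=1$. Then $M_0=O(\lambda^{-m/s})$, and (D1) and (D2) follow from (11) and (12).

In both cases, (D3) is obtained by deleting unneeded functions and repeating others.

*Step 2: cells.* For each color $k\in\{0,\dots,n\}$, take the cubic grid of side $12(n+1)\delta$ shifted by $12k\delta(1,\dots,1)$. Move the faces of each cube inward by $3\delta$. Call the resulting closed cubes $C_j$ *cells*. They have diameter at most $d$, and cells of the same color are at least $6\delta$ apart.

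Each coordinate of a point $y$ is closer than $6\delta$ to the grid hyperplanes of at most one color. Since there are $n+1$ colors, some color has none of its hyperplanes that close to $y$. So $y+2\delta\mathbb B$ lies in the interior of a cell $C_{j(y)}$. This ball meets at most $n$ other cells. If $\|y-y'\|\ge2d$, no cell meets both $y+2\delta\mathbb B$ and $y'+2\delta\mathbb B$.

For each cell that meets $\mathcal S$, fix $z_j\in C_j\cap\mathcal S$. Let $V$ be a $\rho/2$-net of $U$. For $a\in V\cap G_{3\lambda/4}(z_j)$, let $\iota(j,a)$ be the index of a function supplied by (D2) at $z_j$. For all other pairs $(j,a)$, put $\iota(j,a):=1$.

*Step 3: random labels.* Make each cell *active* with probability $1/(n+1)$, and give it $N'$ labels drawn uniformly from $\{1,\dots,M_0\}$. All choices are independent. For an active cell, let $D_j$ be its interior minus all other active cells. The sets $D_j$ are open and disjoint.

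Call $(y,a)$ *successful* if the cell $j=j(y)$ is active, $y+2\delta\mathbb B\subseteq D_j$, and $\iota(j,a)$ is one of the labels of that cell. The probability of this event is at least
$$\frac1{n+1}\Big(1-\frac1{n+1}\Big)^n\big(1-e^{-N'/M_0}\big)\ \ge\ p_0:=\frac{\min\{1,N/M_0\}}{5(n+1)^2}.$$
The event depends only on the cells meeting $y+2\delta\mathbb B$. Hence, for fixed $a$, the events at points with mutual distances at least $2d$ are independent.

Let $\mathcal N$ be a $\delta/L$-net of $\mathcal S$. Since $\delta\le\rho$, the nets can be chosen with $|\mathcal N||V|^2\le(C_0/\delta)^{n+2m}$, where $C_0$ depends only on $L$, $U$, and the diameter bound for $\mathcal S$.

Suppose that for every $(x',v')\in\mathcal N\times V$ there are $P$ inputs in $U(v',\rho/2)$ whose images under $f(x',\cdot)$ are mutually at least $2d$ apart. Suppose also that
$$Pp_0>(n+2m)\ln(C_0/\delta). \tag{13}$$
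For a fixed triple $(x',v',a)\in\mathcal N\times V\times V$, the probability that none of these inputs $u$ makes $(f(x',u),a)$ successful is at most $e^{-Pp_0}$. By (13) and the union bound, there is an outcome in which every triple has a successful input.

Fix this outcome and one successful input per triple. Let $K_j\subset D_j$ be the union of the corresponding balls $f(x',u)+2\delta\mathbb B$ that lie in $D_j$. Each $K_j$ is compact.

*Step 4: verification of (13).* Under Assumption 2, the diameter of $f(x,U(v',\rho/2))$ is positive and continuous in $x$. It therefore has a lower bound $\theta>0$ on $\mathcal S\times V$, independent of $\delta$. The image is compact and connected, so it contains points at every distance in $[0,\theta]$ from one of its points. Taking the distances $0,2d,4d,\dots$ gives $P\ge\theta/(2d)$. As $p_0$ does not depend on $\delta$, (13) holds for all small $\delta$.

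Under Assumption 3, the set $U(v',\rho/2)$ has diameter at most $\rho\le\mu$ and contains a cube of side $c_U\rho/2$. A grid of spacing $2d/\mu$ in this cube gives
$$P\ge\big(c_U\mu\rho/(4d)\big)^m=(c_1\varepsilon/\delta)^m,$$
where $c_1$ depends only on $n,L,\mu,U$. So (7) implies (13) when $c$ is small enough.

*Step 5: steering.* For a cell meeting $\mathcal S$, let $q_{j,1},\dots,q_{j,N'}$ be the functions selected by its labels from the dictionary at $z_j$. We claim that Lemma 1(c) holds if
$$\text{for every }C_j\subseteq\mathcal S\text{ and }y\in K_j,\text{ all of }q_{j,1},\dots,q_{j,N'}\text{ occur among the }Q_i(y,\cdot). \tag{14}$$

Let $(x,v,v^+)$ be as in (c). Choose the nearest net points $(x',v',a)$, the successful input $u$ for this triple, and its cell $C_j$. Then $u\in U(v,\rho)$ and
$$f(x,u)+\delta\mathbb B\subseteq f(x',u)+2\delta\mathbb B\subseteq K_j.$$
The cell lies within $L\rho+d\le2L\rho$ of $f(x,v)$, so $C_j\subseteq\mathcal S$. Moreover,
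$$\phi(z_j,a)\le-\lambda+L(2L\rho+\rho/2)\le-3\lambda/4.$$
The function with index $\iota(j,a)$ is therefore non-positive on $U(a,2\rho)\supseteq U(v^+,\rho)$. By (14), $v^+$ is offered throughout $K_j$. This proves the claim.

*Step 6: the pieces.* Call a function $q$ *safe at $x$* if $q>0$ on $U\setminus G_{\lambda/4}(x)$. These functions form a convex set that contains the constant $1$. By (D1) and (5), $q_{j,k}$ is safe at every $x\in\mathcal S$ within $2\rho$ of $z_j$. By (D3), an input is offered wherever some piece equals some $q_{j,k}$.

It remains to construct pieces that are safe everywhere, offer an input everywhere, and satisfy (14). For each of the finitely many active cells $C_j\subseteq\mathcal S$, choose a continuous $\chi_j:\mathbb R^n\to[0,1]$ that equals $1$ on $K_j$ and has compact support in $D_j$. Put
$$R_k(x,\cdot):=1+\sum_j\chi_j(x)(q_{j,k}-1),\qquad e_v(u):=\|u-v\|^2-\rho^2.$$
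Each $R_k(x,\cdot)$ is a convex combination of functions that are safe at $x$. If a construction below uses fewer than $N$ pieces, the others are set to $1$.

*Case (C1).* Use $R_2,\dots,R_{N'}$ and, for each of the $n+1$ colors, the piece
$$1+\sum_j\max\{0,\,1-\operatorname{dist}(x,C_j)/\delta\}\,(q_{j,1}-1),$$
where the sum is over the cells of that color that meet $\mathcal S$. The weights have disjoint supports, each within $d+\delta\le2\rho$ of the corresponding $z_j$. So this piece is convex in $u$ and safe. It equals $q_{j,1}$ on $C_j$. Since the cells cover $\mathcal S$, all requirements hold with $N'+n=N$ pieces.

*Case (C2).* Use $R_1$ and $e_{\kappa_1(x)},\dots,e_{\kappa_g(x)}$, after replacing each $e_{\kappa_i(x)}$ by
$$1+\eta_i(x)\,(e_{\kappa_i(x)}-1).$$
Here $\eta_i:\mathcal S\to[0,1]$ is continuous, equals $1$ where $\phi(x,\kappa_i(x))\le-\lambda/2$, and equals $0$ where $\phi(x,\kappa_i(x))\ge-3\lambda/8$. These pieces are safe by (5), and at each $x$ some $\kappa_i(x)$ is offered.

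*Case (C3).* Fix an active cell $C_j\subseteq\mathcal S$, and let $a_j$ be the point that (D3) supplies for $q_{j,1}$. The points of $U$ at distance less than $\rho$ from $G_{\lambda/2}(z_j)$ form a connected, relatively open subset of the convex set $U$. This subset therefore contains a path $\gamma$ from $\kappa(z_j)$ to $a_j$.

For $x\in C_j$, let $\Theta_j(x,t)$, $t\in[0,1]$, be the concatenation of the three paths
$$e_{\kappa((1-\tau)x+\tau z_j)},\qquad e_{\gamma(\tau)},\qquad(1-\tau)e_{a_j}+\tau q_{j,1},\qquad\tau\in[0,1].$$
On the first two paths, the center is offered, and every admitted input satisfies $\phi(x,u)\le-\lambda/2+L(d+2\rho)\le-\lambda/4$. On the third, the function is a convex combination of safe functions and $a_j$ is offered.

Define $Q_1(x,\cdot):=\Theta_j(x,\chi_j(x))$ on each such $D_j$, and $Q_1(x,\cdot):=e_{\kappa(x)}$ elsewhere. This is continuous, because $\Theta_j(x,0)=e_{\kappa(x)}$ and $\chi_j$ has compact support in $D_j$. It equals $q_{j,1}$ on $K_j$.

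*Case (C4).* Put $Q_1(x,\cdot):=q_{j,1}$, where $j$ is the index with $x\in K_j$ if there is one, and otherwise the cell of lowest color containing $x$.

In each case Lemma 1 applies. If the dictionaries are quadratic, so are the pieces.

*Step 7: learning errors.* In the continuous cases, $\min_iQ_i$ is positive on the compact set $\{(x,u)\in\mathcal S\times U\mid\phi(x,u)\ge-\lambda/8\}$. Choose $\Delta>0$ such that it exceeds $2\Delta$ there, and replace each $Q_i$ by $Q_i-\Delta$. Any uniform $\Delta$-approximation of the new pieces defines a filter $\hat\Gamma$ with $\Gamma(x)\subseteq\hat\Gamma(x)\subseteq G_{\lambda/8}(x)$. Since $\delta\le\lambda/8$, this filter is $\delta$-safe. It contains $\Gamma$, so it is universal. $\square$

### C. Proof of Theorem 2

(i) Let $f(x,u)=x/2+(u/16,0,\dots,0)$, $U=[-1,1]$, and $K=[16,17]^n$. Cover $K/2$ by finitely many open axis-parallel cubes $W_j$ of side $1/32$, each meeting $K/2$. Choose distinct numbers $t_j$, with $t_j$ in the range of the first coordinate on $W_j$. For small $\theta>0$, the boxes
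$$P_j:=\{y\in\overline{W_j}\mid|y_1-t_j|\le\theta\}$$
are disjoint subsets of $[7,9]^n$. Let the state constraint set be
$$\mathcal S:=K\cup\bigcup_jP_j\cup[-6,6]^n,$$
and let $B$ be the signed distance to $\mathcal S$.

If $x\in K$ and $x/2\in W_j$, some input moves the first coordinate to $t_j$, and the successor is interior to $P_j$. From the rest of $\mathcal S$, the input $0$ leads to the interior of $[-6,6]^n$. By compactness, Assumption 1 holds for some $\lambda>0$. Assumptions 2 and 3 hold as well, with $\mu=1/16$.

Consider a continuous $0$-safe convex filter with $N$ pieces. All successors of $K$ lie in $[7,9]^n$, so the closed sets
$$A_{ij}:=\{x\in K\mid\exists u\in U:\ Q_i(x,u)\le0,\ f(x,u)\in P_j\}$$
cover $K$. For fixed $i$ they are disjoint, because the inputs admitted by one piece have a connected image in $\bigcup_jP_j$. On $A_{ij}$, each coordinate varies by at most $2(1/32+2/16)<1$.

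Lebesgue's covering theorem [18] states that if finitely many closed sets cover an $n$-dimensional cube and none meets two opposite faces, then some point lies in at least $n+1$ of them. Hence $N\ge n+1$.

(ii) By $\delta$-safety and compactness, there is $\theta>0$ such that $Q_i(x,u)\le\theta$ implies $f(x,u)\in\operatorname{int}\mathcal S$. Choose $\theta'>0$ with $\theta'\|u\|^2\le\theta$ on $U$. Let $\kappa_i(x)$ minimize $Q_i(x,u)+\theta'\|u\|^2$ over $U$. The minimizer is unique and hence continuous in $x$. Whenever piece $i$ is feasible at $x$, we have $Q_i(x,\kappa_i(x))\le\theta$.

(iii) Suppose that $a_1,a_2\in G_{2\lambda}(y)$ lie in different components of the compact set $G_0(y)$. Then there are disjoint open sets $O_1\ni a_1$ and $O_2\ni a_2$ that cover $G_0(y)$. Put $W:=y+L\varepsilon\mathbb B\subseteq\mathcal S$. For small $\varepsilon$, we have $a_i+\varepsilon\mathbb B\subset O_i$ and $G_0(y')\subset O_1\cup O_2$ for all $y'\in W$.

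Let $\Gamma$ be a continuous one-piece universal filter for such an $\varepsilon$. Each $\Gamma(y')$ is a non-empty convex subset of $G_0(y')$. So the two sets $\{y'\in W\mid\Gamma(y')\subset O_i\}$ partition $W$. They are relatively open because $\Gamma$ has a compact graph. Both are non-empty by (15) below. This contradicts the connectedness of $W$. $\square$

### D. Proof of Theorem 3(iii) and Corollary 2

Take a $\delta/L$-net $\{u^k\}$ of $U(v,\varepsilon)$ with at most $(1+2L\varepsilon/\delta)^m$ points. The states $y_k:=f(x,u^k)$ lie in $y+L\varepsilon\mathbb B\subseteq\mathcal S$. We claim that
$$\text{every }a\in G_{2\lambda}(y)\text{ is within }\varepsilon\text{ of a point of some }\Gamma(y_k). \tag{15}$$

Since $2L^2\varepsilon\le\lambda$, there is a $\lambda$-safe policy with $\pi_0(x)=v$ and $\pi_1\equiv a$ on $y+2L\varepsilon\mathbb B$. Start the corresponding $\tilde\pi$ at $x$. By (4), $u_0\in U(v,\varepsilon)$, so an admissible disturbance makes $x_1=y_k$ for some $k$. Then $\|\bar x_1-y\|\le2L\varepsilon$. Hence $u_1\in\Gamma(y_k)$ is within $\varepsilon$ of $a$, which proves (15).

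Enlarge each convex piece of each $\Gamma(y_k)$ by $\varepsilon\mathbb B$ and intersect with $U$. By (15), the resulting convex sets cover $G_{2\lambda}(y)$. On them, $\phi(y,\cdot)\le L^2\varepsilon+L\varepsilon\le\lambda$, because $\Gamma(y_k)\subseteq G_0(y_k)$. Counting these sets gives (8).

For Corollary 2, let $f(x,u)=(u,0)\in\mathbb R^n$, $R:=8\lambda^{1/s}$, and $Z:=U\cap3R\,\mathbb Z^m$. Then $|Z|\ge(3R)^{-m}$. Define
$$B(x):=2\lambda-4\lambda\sum_{z\in Z}\psi\Big(\frac{x-(z,0)}R\Big),\qquad\psi(\xi):=\max\{0,1-\|\xi\|^2\}^2.$$

A sum of translates of $\psi$ with disjoint supports has a gradient that is bounded by $2$ and is $8$-Lipschitz. Its first-order Taylor remainder at distance $t$ is therefore at most $\min\{4t,4t^2\}\le4t^s$. It follows that $B$ has Lipschitz constant at most $8\lambda/R\le1$, and that (2) holds with constant $16\lambda R^{-s}\le2$. The set $\mathcal S$ lies in $(\sqrt m+8)\mathbb B$, and we take it as the state constraint set.

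For every $x\in\mathcal S$, the set $G_{2\lambda}(x)$ contains $Z$, while $G_{-\lambda}(x)$ is contained in the union of the disjoint balls $z+R\mathbb B$, $z\in Z$. So Assumptions 1–3 hold and $M(0;2\lambda,-\lambda)\ge|Z|$.

Put $\theta:=\lambda^{1/s}N^{1/m}\le1/48$. Applying (8) with $x=0$, $v=0$, and $L=2$ gives $1+4\varepsilon/\delta\ge1/(24\theta)$. Hence $4\varepsilon/\delta\ge1/(48\theta)$, which is (9). $\square$
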